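# HOW MANY ORDERINGS DOES NORMALIZED CUT NEED WHEN THE KERNEL IS UNKNOWN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph can be clustered by ordering its $N$ vertices and cutting the order into $K$ intervals. An ordering is especially useful if it stays valid when the similarity kernel changes. We ask how many orderings must be stored, in the worst case, so that for every kernel one of them contains a $D$-approximate normalized cut. Graphs have positive weights and no loops. Firstly, suppose that only the bandwidth of a Gaussian kernel is unknown. For $2\le K\le N/4$, we show that $\Omega(\min\{N,N^2/D\})$ orderings are necessary, and that $O(N\log N)$ suffice for any constant $D>1$. For two clusters and $D=N^d$ with fixed $0<d\le2$, the answer is $\Theta(N^{\min\{1,2-d\}})$. Secondly, suppose that only the ranking of the weights is known. For fixed $\eta>0$, $K\le N^{1-\eta}$ and $2\le D\le (N/K)^{2-\eta}$, the answer is $\exp(\Theta(K\log^2N/\log D))$. In particular, a constant approximation requires superpolynomially many orderings even for two clusters. The lower bounds allow unlimited computation, and they apply to the density-based ordering DBGO on any grid of parameters fixed in advance.

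## 1 INTRODUCTION

Graph-based clustering turns distances between samples into weights and then partitions the weighted graph. The first step needs a kernel and a bandwidth, which are rarely known. The second step, under the normalized cut criterion of Shi & Malik (2000), is computationally hard. One would therefore like to organize the data once and extract a good partition cheaply for whichever weights are chosen later.

Orderings are a natural way to do this. OPTICS (Ankerst et al., 1999) represents many density thresholds by one order, and dynamic programming finds the best division of an order into intervals (Alpert & Kahng, 1995). Anonymous (n.d.) combines a density-based ordering, DBGO, with a normalized cut segmentation, BDSL. That work presents the ordered graph as a basis for many parameter settings, but its theory assumes that the order is correct. It suggests two improvements: a better search strategy and a more precise partition step. We determine how much these can achieve in the worst case when the ordering does not adapt to the kernel.

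The cost of optimizing from rankings is known as distortion (Procaccia & Rosenschein, 2006). It has been studied for metric clustering (Anshelevich & Sekar, 2016; Burkhardt et al., 2024), and recently for spanning trees and cuts (Ghassemi et al., 2026; arXiv:2612.31472). Mandal et al. (2019) trade distortion against communication in voting, and Gupta et al. (2025) study small sets of solutions that serve many norms. For Gaussian graphs, Balcan & Sharma (2021) study the complexity of learning the bandwidth. The closest lower bound for orderings that we know shows that sweeping all Laplacian eigenvectors can lose a factor $\Omega(N)$ in conductance (arXiv:2612.36995). It concerns one particular family of orderings, computed from known weights. We know of no earlier tradeoff between the number of arbitrary kernel-independent orderings and their normalized cut quality.

In this paper, we give two such tradeoffs. If the Gaussian bandwidth is unknown, any $M\le N/40$ orderings can lose a factor $\Omega(N^2/M)$. For two clusters and $M\le N^{1-\eta}$, we match this bound by an algorithm that uses only the ranking. The loss is still linear at $M=N/40$, yet it falls to any constant above one at $M=O(N\log N)$. If the shape of the kernel is also unknown, a constant loss requires $N^{\Theta(K\log N)}$ orderings for $K\le N^{1-\eta}$. This remains true when the kernel is known to be a positive mixture of Gaussians.

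## 2 Review of Graph Construction and Ordered Partition

### 2.1 Graph Construction

A graph on $V=\{1,\dots,N\}$ gives each pair $e$ of distinct vertices a weight $w_e>0$. The ordering step is told a family $\mathcal W$ that contains $w$. We consider three types of family.

- **Gaussian.** Euclidean points $x_1,\dots,x_N$ are given, and $w_{ij}=\exp(-p\|x_i-x_j\|^2)$ for an unknown $p=1/\sigma^2>0$.
- **Mixture.** The points are given, and $w$ is an unknown finite positive combination of their Gaussian graphs.
- **Rank.** A ranking $e_1,e_2,\dots$ of all pairs is given, and $w_{e_1}\ge w_{e_2}\ge\cdots$.

All Gaussian and mixture graphs on one point set agree with its ranking by distance.

### 2.2 Ordered Partition

For $A\subset V$, let $cut(A)$ be the weight of the pairs leaving $A$, and let $vol(A)$ be the sum of the weighted degrees in $A$. For a partition $\mathcal A=(A_1,\dots,A_K)$ into nonempty sets,
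$$Ncut(\mathcal A)=\sum_{k=1}^K\frac{cut(A_k)}{vol(A_k)}.$$
Denote its minimum by $OPT$. A partition is *contiguous* in an ordering if each part is an interval.

**Definition 2.1 (Loss).** The loss of a set of orderings on $w$ is the smallest value of $Ncut(\mathcal A)/OPT$ over the $K$-partitions that are contiguous in at least one of them.

Thus the partition step sees the true weights, chooses the best stored ordering, and cuts it optimally.

**Definition 2.2 (Ordering number).** $M^{\rm G}_K(N,D)$ is the least $M$ such that every Gaussian family on $N$ points admits $M$ orderings with loss at most $D$ on all its members. The numbers $M^{\rm mix}_K$ and $M^{\rm rank}_K$ are defined in the same way.

We have $M^{\rm G}_K\le M^{\rm mix}_K\le M^{\rm rank}_K$. For partitions $P$ and $Q$, we write $\partial P$ for the pairs joining different blocks of $P$, and $P\vee Q$ for their finest common coarsening. Logarithms are natural unless a base is shown.

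## 3 The Number of Orderings

Throughout, $\eta\in(0,1)$ is fixed and $N$ is sufficiently large in terms of $\eta$.

### 3.1 Unknown Bandwidth

**Theorem 3.1.** Let $2\le K\le N/4$.

1) For every integer $1\le M\le N/40$, there are a point set and $2M$ bandwidths such that any $M$ orderings have loss greater than $N^2/(2000M)$ on at least half of these bandwidths. Hence
$$M^{\rm G}_K(N,D)\ge \min\{N,N^2/D\}/2000 .$$

2) If $1+1/N\le D\le N$, then $M^{\rm G}_K(N,D)=O(N\log N/\log D)$.

3) If $N^{1+\eta}\le D\le N^2$, then $M^{\rm rank}_2(N,D)=O_\eta(N^2/D)$.

4) A leaf order of the single-linkage dendrogram has loss at most $KN^2/2$ on its whole rank family.

The proof is in Appendices A.2–A.4. Parts 1) and 4) show that, for fixed $K$, no single bandwidth-independent ordering improves on single linkage by more than a constant factor in the worst case. Since half of the bandwidths fail in 1), random orderings do not help. Combining the first three parts gives the following.

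**Corollary 3.1.1.** For fixed $0<d\le 1$ and $2\le K\le N/4$, we have $M^{\rm G}_K(N,N^d)=\Theta(N)$. For fixed $1<d\le2$, we have $M^{\rm G}_2(N,N^d)=\Theta(N^{2-d})$.

Part 2) is an existence statement, whereas the orderings in 3) can be computed in polynomial time. Their construction uses the strong components of Benczúr & Karger (1996). For an edge set $E'$, the routine $\mathrm{Split}(E',k)$ starts with the single block $V$. While some block can be divided in two with at most $k$ edges of $E'$ between the halves, it makes that division. The result has two properties:

- At most $kN$ edges of $E'$ join different blocks.
- Every set left by at most $k$ edges of $E'$ is a union of blocks.

**Algorithm 1** Ordering from a ranking and a bit string.

```
Input: a ranking, an integer M, and a string of floor(log2 M) bits.
Initialize B = N^2/M, θ = 2^(-η/4), z = 0, E = all pairs, Q = singletons.
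for each bit, while E is nonempty
    E' = the first ceil(|E|/2) edges of E in the ranking;  E'' = E \ E'
    k = |E| / (B θ^z)
    if the bit is 0
        discard E'';  E = E';  z = z + 1
    else
        P = Split(E', k);  Q = Q ∨ P;  E = E'' ∪ (E' ∩ ∂P)
end for
Let P_t be the components of the first t ranked edges, t = 0, 1, ...
Output: an ordering in which all blocks of all Q ∨ P_t are intervals.
```

The output exists because the partitions $Q\vee P_t$ are nested. Running Alg. 1 on every bit string gives at most $M$ orderings.

### 3.2 Unknown Kernel

**Theorem 3.2.** Let $2\le K\le N^{1-\eta}$, $n=N/K$, and $1+n^{-1/4}\le D\le n^{2-\eta}$. There is $c_\eta>0$ such that
$$c_\eta\frac{K\log^2N}{\log D}\le\log M^{\rm mix}_K(N,D)\le\log M^{\rm rank}_K(N,D)\le 24\,\frac{K\log^2N}{\log D}.$$

The proof is in Appendix A.5. The upper bound uses just one partition from each ordering. In this range, storing orderings instead of partitions therefore saves at most a constant factor in the exponent.

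**Corollary 3.2.1.** For fixed $K\ge2$, in the mixture and rank models, polynomially many orderings have worst-case loss $N^{\Omega(1)}$. For each constant loss above one, $N^{\Theta(\log N)}$ orderings are necessary and sufficient.

## 4 Hard Instances and Applications

Both lower bounds rest on one obstruction. Say that an ordering *separates* two sets if one entirely precedes the other. For distinct vertices $s,t,a,b$,

$$\text{no ordering separates both }\{s,a\}\text{ from }\{t,b\}\text{ and }\{s,b\}\text{ from }\{t,a\}.\tag{1}$$

The instances consist of *classes*, which are vertex sets held together by heavy pairs. They also contain $K$ disjoint, much heavier pairs called *anchors*, which determine the volumes. A parameter $\Lambda$ tends to infinity after all other parameters are fixed.

### 4.1 An Instance with Unknown Bandwidth

Put $r=\lfloor N/8\rfloor$, $m=2M$ and $q=\lfloor r/m\rfloor\ge2$. The classes are:

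- $A_1,\dots,A_m$ and $B_1,\dots,B_m$, each of size $q$;
- a class $T$ of size $r$;
- $K-2$ extra classes of size two;
- a class $S$ containing all remaining vertices, of which there are at least $r$.

The anchors are the extra classes, one pair in $S$, and one pair in $T$. Write $A_0=T$ and $B_0=S$, and assign exponents by Tab. 1.

Table 1: Exponents of the first instance, for $1\le j\le m$.

| Pair $e$ | $\xi_e$ |
|---|---|
| An anchor | $-4$ |
| Any other pair inside a class | $-1$ |
| One *link* from $A_{j-1}$ to $A_j$, and one from $B_{j-1}$ to $B_j$ | $-\Lambda^{-j}$ |
| Every pair in the *bundles* $A_j\times S$ and $B_j\times T$ | $\Lambda^{-j}$ |
| Every other pair | $1$ |

Scenario $i\in\{1,\dots,m\}$ has weights $\exp(-p_i\xi_e)$, where $p_i=\Lambda^{i-1/2}$. Passing from scenario $i$ to $i+1$ makes $A_i$ and $B_i$ exchange sides.

### 4.2 An Instance with Unknown Kernel

Put
$$R=1+32(D-1),\qquad J=\max\Big\{1,\Big\lfloor\frac{\log n}{4\log R}\Big\rfloor\Big\},\qquad m=\lfloor n^{\eta/4}\rfloor .$$
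Let $k_0=1/R$ and $k_{l+1}=\lceil Rk_l\rceil$, so $k_1=1$. Classes have size $q=\lceil\sqrt{2k_{2J}}\rceil$.

We use $G=\lfloor K/2\rfloor$ disjoint gadgets. A gadget has two classes $S,T$, each containing an anchor, and $J$ *levels*. Each level consists of two paths of classes running in opposite directions,
$$S=A_0,A_1,\dots,A_m=T,\qquad T=B_0,B_1,\dots,B_m=S,$$
with new interior classes. Link $l$ of a path joins its classes $l-1$ and $l$. At level $j$, each link consists of $k_{2j-1}$ *early* pairs and $k_{2j}$ other, *late*, pairs.

A scenario chooses a position $y\in\{1,\dots,m\}$ for each of the $H=GJ$ levels. At level $j$ of gadget $g$, the weights are $\Lambda^g$ times the entries of Tab. 2.

Table 2: Weights on link $l$ when the chosen position is $y$.

| | Early pair | Late pair | Whole link |
|---|---|---|---|
| $l<y$ | $1/k_{2j-2}$ | $1/k_{2j}$ | $\ge R+1$ |
| $l=y$ | $1/k_{2j-1}$ | $1/k_{2j}$ | $2$ |
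| $l>y$ | $1/k_{2j-1}$ | $1/k_{2j-1}$ | $\ge R+1$ |

Put $h=\Lambda^{G+2}$. The anchors of gadget $g$ have weight $\Lambda^gh$. If $K$ is odd, one extra two-vertex class is an anchor of weight $\Lambda h$. Unused vertices join the class $S$ of the first gadget. The other pairs inside classes have weight $\Lambda^{G+1}$, and all remaining pairs have weight $1$.

### 4.3 Application to Density-Based Ordering

DBGO uses the weights in two ways. It compares them, and it forms for each vertex a $\delta$-neighborhood: the fewest heaviest incident pairs that carry more than a fraction $\delta$ of its degree. Only the neighborhoods can reveal more than the ranking, and in our instances they do not.

Indeed, fix a finite set of values $\delta\in(0,1)$ and take $\Lambda$ large. The neighborhood of an anchor vertex is its partner. At any other vertex, in a class of size $u$, the $u-1$ equal internal weights carry a fraction of the degree that tends to one from below. Its neighborhood therefore has size $\lfloor\delta(u-1)\rfloor+1$ in every scenario. In the second instance, an arbitrarily small perturbation makes all scenarios strictly decreasing along their common ranking, so ties reveal nothing either.

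Suppose that DBGO uses fixed rules for ties, restarts and any unvisited vertices. Then each parameter setting returns the same ordering in all scenarios. Thus, even when DBGO is rerun on the true weights and followed by an exact partition step:

1) Any $M\le N/40$ settings fixed in advance have worst-case loss $\Omega(N^2/M)$, for $2\le K\le N/4$.

2) For fixed $K$, trying every core size, every starting vertex, and a fixed grid of polynomially many $\delta$ still has worst-case loss $N^{\Omega(1)}$.

## 5 Conclusions

We bounded the number of orderings needed to represent approximate normalized cuts across kernels. For an unknown Gaussian bandwidth, a sublinear loss requires linearly many orderings. For an unknown kernel and fixed $K$, a constant loss requires quasipolynomially many. Neither a better comparison-based search nor an exact segmentation removes these limits.

These are worst-case results. The Gaussian instance uses nearly equidistant high-dimensional points and widely spread bandwidths. Two gaps remain for Gaussian families: a factor $\log N$ at constant loss, and the precise tradeoff for $K\ge3$ and $D>N$.

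## REFERENCES

C. J. Alpert and A. B. Kahng. Multiway partitioning via geometric embeddings, orderings, and dynamic programming. *IEEE Trans. CAD*, 14, 1995.

M. Ankerst, M. Breunig, H.-P. Kriegel, and J. Sander. OPTICS: Ordering points to identify the clustering structure. In *SIGMOD*, 1999.

Anonymous. Clustering structure identification with ordering graph. Manuscript, n.d.

E. Anshelevich and S. Sekar. Blind, greedy, and random: Algorithms for matching and clustering using only ordinal information. In *AAAI*, 2016.

arXiv:2612.31472. Ordinal graph optimization: Minimum spanning trees, minimum cuts, and maximum cuts. 2026.

arXiv:2612.36995. Polynomial lower bounds on eigenvector sweeps for sparsest cut. 2026.

M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. In *NeurIPS*, 2021.

A. Benczúr and D. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

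J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn, and S. Shyam. Low-distortion clustering with ordinal and limited cardinal information. In *AAAI*, 2024.

P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 42, 1995.

D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31, 2002.

L. Dubins and E. Spanier. How to cut a cake fairly. *Amer. Math. Monthly*, 68, 1961.

K. Ghassemi, M. Seddighin, and S. Seddighin. On the metric distortion of the minimum spanning tree problem. arXiv:2610.23032, 2026.

S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. In *SODA*, 2025.

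D. Mandal, A. Procaccia, N. Shah, and D. Woodruff. Efficient and thrifty voting by any means necessary. In *NeurIPS*, 2019.

A. Procaccia and J. Rosenschein. The distortion of cardinal preferences in voting. In *Cooperative Information Agents*, 2006.

I. J. Schoenberg. Remarks to Maurice Fréchet's article. *Ann. of Math.*, 36, 1935.

J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Trans. PAMI*, 22, 2000.

## A Appendix

### A.1 Two Preliminary Lemmas

Multiplying all weights by a constant does not change $Ncut$. Also, $Ncut$ is continuous in positive weights.

**Lemma A.1.**

1) For any real numbers $\xi_e$, the graphs $\exp(-p\xi_e)$, $p>0$, belong up to scaling to one Gaussian family.

2) Any finite subset of a rank family can be approximated arbitrarily well within one mixture family.

*Proof.* By Schoenberg (1935), a symmetric array $d$ with zero diagonal consists of squared Euclidean distances exactly when $u^{\mathrm T}du\le0$ for all $u$ with $\sum u_i=0$. Take $d_e=1+s\xi_e$, with $s>0$ and $s\max|\xi_e|\le1/N$. For such $u$, we get $u^{\mathrm T}du=-\|u\|^2+s\,u^{\mathrm T}\xi u\le0$. Since $\exp(-(p/s)d_e)$ is proportional to $\exp(-p\xi_e)$, part 1) follows.

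For 2), take $\xi_{e_l}=Z^l$ and $p=Z^{-t-1/2}$. As $Z\to\infty$, these weights tend to the indicator of the first $t$ pairs. Every member of the rank family is a nonnegative combination of such indicators. ∎

**Lemma A.2.** Suppose that $K$ disjoint anchors have weights at least $b$, and all other weights lie in $[a,b]$. If a $K$-partition has $Ncut<a/(2N^2b)$, then each part contains exactly one anchor. Its volume exceeds twice that anchor's weight by at most $N^2b$.

*Proof.* A part $A$ that contains no complete anchor has $cut(A)\ge a$ and $vol(A)\le cut(A)+N^2b$. It therefore contributes at least $a/(2N^2b)$. So all $K$ parts contain an anchor, and there are only $K$ anchors. The volume bound follows. ∎

### A.2 Proof of Theorem 3.1, Part 1)

Use the instance of Section 4.1, which is Gaussian by Lemma A.1. Fix scenario $i$, and write $p=p_i$ and $h=e^{4p}$. As $\Lambda\to\infty$:

- Weights inside classes, and weights of links with $j<i$, tend to infinity.
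- Weights of links and bundle pairs with $j\ge i$ tend to one.
- All other weights tend to zero.

Consider the partition into the extra classes and the two sets
$$U_i=S\cup\bigcup_{j\ge i}A_j\cup\bigcup_{1\le j<i}B_j,\qquad U_i'=T\cup\bigcup_{1\le j<i}A_j\cup\bigcup_{j\ge i}B_j .$$
It cuts the two links of index $i$ and otherwise only vanishing weights. Each part has volume $(2+o(1))h$. Hence $OPT\le(2+o(1))/h$.

Now take any partition with $Ncut\le(qr/5)\,OPT$. Lemma A.2 applies with $a=e^{-p}$ and $b=e^p$, so each part has one anchor and volume $(2+o(1))h$. The total weight between parts is then at most $(2/5+o(1))qr$. Consequently no class is split and no link with $j<i$ is cut. No bundle with $j\ge i$ is cut either, since it weighs at least $(1-o(1))qr$. Thus $U_i$ and $U'_i$ each lie in one part, and these parts differ because their anchors do.

If this partition is contiguous, the ordering separates $U_i$ from $U_i'$. For $i<l$, apply (1) to representatives of $S,T,A_i,B_i$. It shows that one ordering cannot do this for both $i$ and $l$. So $M$ orderings have loss greater than $qr/5$ on at least $M$ of the $2M$ scenarios. Finally, $r\ge N/10$ and $q\ge r/(4M)$ give $qr/5\ge N^2/(2000M)$. ∎

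### A.3 Proof of Theorem 3.1, Part 2)

We construct a list of partitions. Each is contiguous in some ordering, so it suffices to bound the length of the list. Put $\zeta=(\log D)/10$ and $\Gamma=10\log N$.

**Normalization.** Let $a_v$ be the squared distance from $v$ to its nearest neighbor. Let $b(A)$ be the least squared distance across the cut of $A$. It equals the squared length of an edge of a fixed minimum spanning tree. We can write
$$\deg_p(v)=e^{-pa_v}g_v(p),\qquad cut_p(A)=e^{-pb(A)}h_A(p),$$
where $g_v$ and $h_A$ are continuous and nonincreasing, $1\le g_v\le N$, and $1\le h_A\le N^2$. Define
$$\lambda=\max_{\mathcal A}\min_k\max_{v\in A_k}\big(b(A_k)-a_v\big)$$
and
$$F(\mathcal A,p)=e^{p\lambda}Ncut_p(\mathcal A)=\sum_k\frac{h_{A_k}(p)}{\sum_{v\in A_k}g_v(p)\,e^{p(b(A_k)-a_v-\lambda)}} .\tag{2}$$
Every partition has a part in which all exponents are nonpositive. The partition attaining $\lambda$ has a nonnegative exponent in each part. Therefore $F^*(p)=\min_{\mathcal A}F(\mathcal A,p)$ satisfies
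$$N^{-2}\le F^*(p)\le N^3.\tag{3}$$

**Clipping.** Let $\tilde F$ be (2) with every exponent clipped to $[-\Gamma,\Gamma]$. We claim that
$$\min\{F,\tilde F\}\le N^4\quad\Longrightarrow\quad|\log F-\log\tilde F|\le\zeta.\tag{4}$$
If a term has an exponent above $\Gamma$, both versions of it are at most $N^{-8}$. For any other term, the two denominators differ by at most $N^{-8}$, and one of them is at least $N^{-4}$. With (3), this gives $\tilde F/F=1+O(N^{-4})$. Since $\zeta\ge1/(20N)$, the claim follows.

**Counting scales.** Each exponent in (2) is $p$ times a difference of two elements of a set $Y$ of at most $2N$ reals. This set consists of the squared tree lengths and the numbers $a_v+\lambda$. Call an integer $j$ *occupied* if some $x,y\in Y$ have $2^j\le|x-y|<2^{j+1}$.

At most $6N$ integers are occupied. This is a standard fact related to well-separated pairs (Callahan & Kosaraju, 1995), and we include the argument. Let $n_j$ be the largest size of a subset of $Y$ with mutual distances at least $2^j$. Suppose $j$ is occupied by $x,y$, and take a subset attaining $n_{j+2}$. If both $x$ and $y$ were at distance less than $2^{j-1}$ from it, their nearest points would be distinct and less than $2^{j+2}$ apart. So one of $x,y$ can be added, and $n_{j-1}>n_{j+2}$. Summing within each residue class modulo three proves the bound.

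**Dividing the bandwidth axis.** For each occupied $j$, place breakpoints at the first $\lceil2\Gamma/\zeta\rceil$ positive multiples of $\zeta2^{-j-1}$. Beyond the last of these, the corresponding clipped exponents are constant. Also place $O(\log N/\zeta)$ breakpoints for each monotone function $\log g_v$. This divides $[0,\infty)$ into $O(N\log N/\zeta)$ closed intervals, on each of which every clipped exponent and every $\log g_v$ varies by at most $\zeta$.

Let $p\le p'$ lie in one interval, and let $\mathcal A$ be optimal at $p$. The numerators in (2) are nonincreasing, so (4) gives
$$\tilde F(\mathcal A,p')\le e^{2\zeta}\tilde F(\mathcal A,p)\le e^{3\zeta}F^*(p)\le N^4 .$$
Applying (4) again,
$$F^*(p')\le F(\mathcal A,p')\le e^{4\zeta}F^*(p).\tag{5}$$

**The list.** Within each interval, group the values $p$ by $\lfloor\log F^*(p)/\zeta\rfloor$. For each group, store a partition that is optimal at its least element. If there is no least element, store one that is optimal along a sequence in the group decreasing to its infimum. Such a partition exists because there are finitely many partitions. By (5), its loss on the group is at most $e^{5\zeta}\le D$.

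Also by (5), an interval $[p_0,p_1]$ contains at most
$$\big(\log F^*(p_0)-\log F^*(p_1)\big)/\zeta+10$$
groups. The logarithmic terms telescope over the bounded intervals. By (3), their sum is $O(\log N/\zeta)$, and so is the number of groups in the last, unbounded interval. The list thus has length $O(N\log N/\zeta)$. ∎

### A.4 Proof of Theorem 3.1, Parts 3) and 4)

The following lemma adapts the moving knife procedure of Dubins & Spanier (1961).

**Lemma A.3.** Consider a chain of nested partitions and an ordering in which all their blocks are intervals. Suppose that each part $A_k$ of $\mathcal A$ is a union of blocks of some $P^{(k)}$ in the chain, with $w(\partial P^{(k)})\le L\,cut(A_k)$. Then some contiguous $K$-partition has $Ncut\le KL\cdot Ncut(\mathcal A)$.

*Proof.* Call a gap in the ordering *$k$-cheap* if it is not inside a block of $P^{(k)}$. The two ends are cheap for every $k$. The $K$ sets of cheap gaps are nested. An interval with two $k$-cheap ends has cut at most $L\,cut(A_k)$.

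Divide the ordering into maximal runs of vertices from one part. Runs of $A_k$ have $k$-cheap ends. Scan the runs from left to right in phases. A phase ends as soon as, for some unserved $k$, it has covered at least $1/K$ of $vol(A_k)$. Then serve $k$ with the interval from its first run in that phase to its last.

Every $k$ is served. Otherwise there are at most $K$ phases, counting the unfinished one, and each covers less than $1/K$ of $vol(A_k)$, which is impossible.

We now have $K$ disjoint intervals. If consecutive intervals serve $k$ and $l$, nestedness implies that one of their two facing ends is both $k$-cheap and $l$-cheap. Place their common boundary there. Extend the outermost intervals to the ends of the ordering. The interval for $k$ has $k$-cheap ends and volume at least $vol(A_k)/K$, which proves the lemma. ∎

**Part 4).** Take $\mathcal A$ optimal. Let $P^{(k)}$ consist of the components of the pairs heavier than $cut(A_k)$. This is a single-linkage partition, $A_k$ is a union of its blocks, and $w(\partial P^{(k)})\le (N^2/2)\,cut(A_k)$. Apply Lemma A.3.

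**Part 3).** Put $C_0=2+1/(1-\theta)$, with $\theta$ as in Alg. 1, and $M=\lceil2C_0N^2/D\rceil$. Then $M\le N^{1-\eta/2}$. Fix $w$ in the rank family, and let $c$ be the cut weight of an optimal bipartition. Consider the run of Alg. 1 in which a bit is $1$ exactly when all edges of $E'$ have weight at least $c/k$.

If the bit is $1$, the optimal cut contains at most $k$ edges of $E'$. Its two sides are therefore unions of blocks of $\mathrm{Split}(E',k)$. So they remain unions of blocks of $Q$ throughout the run.

If the bit is $0$, every edge of $E''$ has weight less than $c/k$. The discarded weight is at most $|E|c/k=cB\theta^z$. Over the whole run it is at most $cB/(1-\theta)$.

We always have $\theta^z\ge M^{-\eta/4}\ge N^{-\eta/4}$, and hence $kN\le N^{-\eta/4}|E|$. Each round therefore replaces $|E|$ by at most $(1/2+N^{-\eta/4})|E|+1$. Starting from $|E|\le N^2/2$, after $\lfloor\log_2M\rfloor$ rounds we obtain
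$$|E|\le(1+o(1))N^2/M+4\le2B .$$

Every edge of $\partial Q$ has either been discarded or remains in $E$. Choose $t$ so that the first $t$ edges are those heavier than $c$. Both optimal parts are unions of blocks of $Q\vee P_t$, and every edge crossing this partition weighs at most $c$. Thus
$$w(\partial(Q\vee P_t))\le cB/(1-\theta)+2cB=C_0Bc .$$
By Lemma A.3, the loss is at most $2C_0B\le D$. ∎

### A.5 Proof of Theorem 3.2

**Upper bound.** We use geometric rounding of ranks, as is usual for ordered norms (Chakrabarty & Swamy, 2019). Put $\rho=\sqrt D$. Given a multiset of at most $N^2$ pairs, sort it by rank. For each $j\ge0$ with $\rho^j\le N^2$, record the rank of its element in position $\lceil\rho^j\rceil$, or record that this element is absent.

Let $\nu(t)$ count its elements of rank at most $t$. Two multisets with the same record have counts within a factor $\rho$ for every $t$. The weight of the multiset is $\sum_t(w_{e_t}-w_{e_{t+1}})\nu(t)$, where the weight after the last pair is zero. Hence their weights are within a factor $\rho$ for every $w$ in the rank family.

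Each $cut(A_k)$ and each $vol(A_k)$ is the weight of such a multiset. Two partitions with the same $2K$ records thus have $Ncut$ values within a factor $\rho^2=D$. Store one partition for each tuple of records that occurs, and one ordering in which it is contiguous. Since $D\le N^2$,
$$\log M^{\rm rank}_K\le 2K\Big(1+\frac{4\log N}{\log D}\Big)\log N^2\le\frac{24K\log^2N}{\log D}.$$

**Lower bound.** Use the instance of Section 4.2. Making one independent choice at each of many geometric scales follows the counting idea of Datar et al. (2002).

*The instance has at most $N$ vertices.* Induction gives $k_l\le lR^{l-1}$ for $l\ge1$. A gadget therefore uses at most
$$2Jmq\le8J^{3/2}R^{J-1/2}m$$
vertices. If $J=1$, this is $O(n^{1-\eta/4})$, because $R\le32n^{2-\eta}$. If $J\ge2$, then $R^J\le n^{1/4}$ and $J\le n^{1/4}\log n$, so it is at most $n^{7/8+o(1)}$. In both cases it is at most $n$, and the gadgets use at most $N/2$ vertices in total.

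*All scenarios share a ranking.* Within a level, list the early pairs by increasing link index, and then the late pairs by decreasing link index. By Tab. 2, the weights are nonincreasing along this list for every $y$. They lie between $\Lambda^g/k_{2j}$ and $\Lambda^g/k_{2j-2}$, so the levels of a gadget can be listed consecutively. For large $\Lambda$, different gadgets occupy disjoint weight ranges. All other weights lie outside these ranges and do not depend on the scenario.

*The optimum is small.* Divide every gadget at the chosen link of each path, and let the extra anchor, if present, be its own part. Each part of gadget $g$ has cut $(4J+o(1))\Lambda^g$ and volume $(2+o(1))\Lambda^gh$. The extra anchor contributes $o(1/h)$. Hence
$$OPT\le\frac{8H+o(1)}{2h}.\tag{6}$$

*An ordering fits at most one position per level.* Say that an ordering *fits* position $y$ at a level if it separates
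$$\bigcup_{l<y}A_l\cup\bigcup_{l\ge y}B_l\quad\text{from}\quad\bigcup_{l\ge y}A_l\cup\bigcup_{l<y}B_l .$$
For $y<y'$, applying (1) to $S,T,B_y,A_y$ shows that it cannot fit both.

*A good ordering fits half of the chosen positions.* Take a contiguous partition with $Ncut\le D\cdot OPT$. By Lemma A.2, with $a=1$ and $b=\Lambda^{G+1}$, each part contains one anchor. No class is split, since that would contribute at least $(1/2-o(1))\Lambda/h$.

Consider a level of gadget $g$ and the two parts that contain its classes $S$ and $T$. Each of these parts has a boundary link on each of the two paths. The level thus contributes at least $8\Lambda^g$ to the sum of their cuts. If all these boundary links are at the chosen position, the two parts contain the two sets displayed above, and the ordering fits that position. Otherwise, by Tab. 2, the contribution is at least $(8+R-1)\Lambda^g$.

If more than $H/2$ chosen positions were not fitted, (6) would give
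$$\frac{Ncut}{OPT}\ge(1-o(1))\Big(1+\frac{R-1}{16}\Big)=(1-o(1))(2D-1)>D ,$$
a contradiction.

*Counting.* An ordering fits at least half of the chosen positions in at most $2^Hm^{H/2}$ of the $m^H$ scenarios. Therefore at least $(m/4)^{H/2}$ orderings are needed. There are finitely many scenarios and orderings, and each failure is a strict inequality. By Lemma A.1, the same bound holds for a mixture family.

Finally, $G\ge K/3$. Also $R\le D^{32}$, so $J\ge\log n/(256\log D)$. For large $N$ we have $\log(m/4)\ge(\eta/5)\log n$, and $\log n\ge\eta\log N$. Hence
$$\log M^{\rm mix}_K(N,D)\ge\frac H2\log\frac m4\ge c_\eta\frac{K\log^2N}{\log D}.\qquad∎$$
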